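\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{teoA}{Theorem}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\A}{\mathcal A}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Exact boundary controllability of linear and semilinear singular/degenerate wave equations without a Hardy condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the equation
\[
u_{tt}-u_{xx}+V(x)u+F(x,t,u)=0,\qquad x\in(0,L),
\]
where $V$ is real and $|V(x)|\le Cx^{-2}$, with $u(L,t)=0$ and an $L^2$ control at $x=0$. The control is the Lagrange bracket of $u$ with a real solution of $\phi''=V\phi$, and we assume that $|\phi|+x|\phi'|$ is almost increasing.

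For $F=0$ we prove exact controllability in every time $T>2L$, in a fractional space determined by $\phi$. If $F(x,t,0)=0$ and the Lipschitz constant of $F$ grows at most like $\log^2|u|$ plus a suitable subcritical power of $1/x$, we prove that exact controllability between states in $H^1_0\times L^2$ holds if and only if $T\ge2L$.

After a Liouville transformation, both results apply to
$v_{tt}-(y^\alpha v_y)_y-\beta y^{\alpha-1}v_y-\mu y^{\alpha-2}v=0$
for all $\alpha<2$ and all real $\beta,\mu$. This removes the Hardy condition from a theorem of L\'opez-Garc\'ia. When that condition fails, an arbitrary control need not produce a solution. The controls constructed here do, and the solution is unique.
\end{abstract}

\section{Introduction and main results}

Gueye \cite{gueye} showed that a weakly degenerate wave equation with a power coefficient can be controlled exactly from the point of degeneracy. More general coefficients have been treated by multiplier methods in \cite{ACL,FMS}, with the control placed at the regular endpoint.

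Recently, L\'opez-Garc\'ia \cite{LG} extended Gueye's theorem to
\begin{equation}\label{model}
v_{tt}-(y^\alpha v_y)_y-\beta y^{\alpha-1}v_y-\mu y^{\alpha-2}v=0,\quad y\in(0,1),\qquad v(1,t)=0.
\end{equation}
He proved exact controllability from $y=0$ for $0\le\alpha<2$ and $T>4/(2-\alpha)$, under the Hardy condition
\[
\Delta:=(1-\alpha-\beta)^2-4\mu\ge0 .
\]
His control is defined through the Lagrange bracket, an idea that we adopt. His proof uses explicit Bessel eigenfunctions, so it is tied to linear autonomous equations with power coefficients.

For inverse-square potentials at the boundary of a domain, observability was obtained by Enciso, Shao and Vergara \cite{ESV} and by Jena and Shao \cite{JS}. The latter allow time-dependent lower-order terms, for large times and a bounded range of repulsive potentials, and point out that their estimate does not yield controllability. Wei \cite{wei} found the threshold observation time for the pure repulsive potential on a ball. Beyond the Hardy constant, Vancostenoble and Zuazua \cite{VZ} proved that controllability fails for an interior singularity when the control acts away from it.

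We show that, in one dimension, the Hardy condition is unnecessary when the control acts at the singularity. We also dispense with power coefficients. For finite-energy data we allow time-dependent semilinear terms and reach the critical time.\\

Let $L,T>0$ and write $[h,k]=hk'-h'k$. We consider the system
\begin{equation}\label{problem}
\left\{\begin{aligned}
&u_{tt}-u_{xx}+V(x)u+F(x,t,u)=0, && (x,t)\in(0,L)\times(0,T),\\
&[u(\cdot,t),\phi](0)=f(t),\quad u(L,t)=0, && t\in(0,T),\\
&(u,u_t)(\cdot,0)=U_0.
\end{aligned}\right.
\end{equation}
Here $V$ is real and measurable, and $\phi\not\equiv0$ is a real solution of $\phi''=V\phi$. Set
\[
N(x):=\bigl(\phi(x)^2+x^2\phi'(x)^2\bigr)^{1/2}.
\]
Our hypotheses are the following.
\begin{itemize}
\item[(H1)] $|V(x)|\le C_0x^{-2}$ on $(0,L)$.
\item[(H2)] For some $\delta\in[0,1/2)$, the function $Q(x):=x^{-\delta}N(x)$ is almost increasing: $Q(s)\le CQ(x)$ for $0<s\le x\le L$.
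\item[(H3)] $F$ is measurable, $F(x,t,0)=0$, and for some $\theta<1+2\delta$,
\[
|F(x,t,a)-F(x,t,b)|\le C\bigl(x^{-\theta}+\log^2(2+|a|+|b|)\bigr)|a-b|.
\]
\end{itemize}
For instance, (H2) holds for a suitable $\phi$ and all $\delta<1/2$ whenever $-\frac14x^{-2}\le V\le C_0x^{-2}$, and also when $V=cx^{-2}$ with any $c\in\R$. In these cases every $\theta<2$ is allowed. General degenerate coefficients are covered as well; see Proposition \ref{examples}.

The homogeneous boundary conditions define a self-adjoint operator $\A=-\partial_x^2+V$, with eigenvalues $\lambda_k$ and an orthonormal basis of eigenfunctions $\Phi_k$. Put $\omega_k=\max(|\lambda_k|^{1/2},1/L)$. Let $X$ be the space of pairs of formal series $U=(\sum a_k\Phi_k,\sum b_k\Phi_k)$ with
\begin{equation}\label{X}
\|U\|_X^2:=\sum_kN(1/\omega_k)^2\bigl(\omega_k^2|a_k|^2+|b_k|^2\bigr)<\infty .
\end{equation}
We write $U(t)=(u(t),u_t(t))$. Weak and strong solutions are specified in Definitions \ref{weak} and \ref{strong}.

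\begin{theorem}\label{main1}
Assume {\rm(H1)}, {\rm(H2)} and $F=0$.
\begin{itemize}
\item[\rm(a)] Let $T>2L$. For all $U_0,U_T\in X$ there is $f\in L^2(0,T)$ for which \eqref{problem} has a unique weak solution, and this solution satisfies $U(T)=U_T$ and
\[
\|f\|_{L^2(0,T)}+\sup_{0\le t\le T}\|U(t)\|_X\le C_T\bigl(\|U_0\|_X+\|U_T\|_X\bigr).
\]
\item[\rm(b)] If $T<2L$, some states in $X$ cannot be reached from rest.
\item[\rm(c)] If $\A$ is bounded below, every $U_0\in X$ and $f\in L^2(0,T)$ give a weak solution. In this case $X$ is exactly the set reachable from rest in any time $T>2L$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{main2}
Assume {\rm(H1)--(H3)}, and let $\mathcal E=H_0^1(0,L)\times L^2(0,L)$.
\begin{itemize}
\item[\rm(a)] Let $T\ge2L$. For all $U_0,U_T\in\mathcal E$ there is $f\in L^2(0,T)$ for which \eqref{problem} has a unique strong solution, and this solution satisfies $U(T)=U_T$.
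\item[\rm(b)] If $T<2L$, there is $U_0\in\mathcal E$ such that no strong solution, with any control, satisfies $U(T)=0$.
\end{itemize}
\end{theorem}

The substitution
\begin{equation}\label{liou}
x=\frac{2}{2-\alpha}\,y^{1-\alpha/2},\qquad u=y^{(\alpha+2\beta)/4}v
\end{equation}
turns \eqref{model} into the equation in \eqref{problem}, with
\[
L=\frac2{2-\alpha},\qquad V(x)=\frac{\nu^2-1/4}{x^2},\qquad \nu=\frac{\sqrt\Delta}{2-\alpha}.
\]

\begin{corollary}\label{cor}
Let $\alpha<2$ and $\beta,\mu\in\R$. Take $\phi=x^{1/2+\nu}$ if $\Delta\ge0$, and any nonzero real solution $\phi$ if $\Delta<0$. Then \eqref{model} is exactly controllable in $X$, in the sense of Theorem \ref{main1}{\rm(a)}, for every $T>4/(2-\alpha)$.

Now add to \eqref{model} a measurable term $G(y,t,v)$ with $G(y,t,0)=0$ and, for some $\eps>0$,
\[
|G(y,t,a)-G(y,t,b)|\le C\bigl(y^{\alpha-2+\eps}+\log^2(2+|a|+|b|)\bigr)|a-b|.
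\]
Then exact controllability between states whose images under \eqref{liou} lie in $\mathcal E$ holds if and only if $T\ge4/(2-\alpha)$.
\end{corollary}

For $\Delta\ge0$ and $\alpha\ge 0$, the first assertion is the theorem of \cite{LG}; see Remark \ref{compare}. For $\Delta<0$ the operator is unbounded below and the free evolution is ill posed, so the existence of the controlled solution is part of the conclusion. The exponent $2$ of the logarithm cannot be increased, even for $V=0$, by the blow-up examples of Zuazua \cite{Z}. We do not decide the case $T=2L$ in the space $X$.

Both proofs rest on estimates for the stationary equation on either side of the point $x=1/|z|$, where $z$ is the frequency. This splitting is familiar for perturbed Bessel operators \cite{KST}; here $N$ takes the place of a power of $x$. Theorem \ref{main1} then reduces to a moment problem with both real and imaginary exponents, of a kind that also occurs for heat--wave systems \cite{ZZ}.

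For Theorem \ref{main2} we exchange the roles of $x$ and $t$. This is a classical device for regular equations \cite{Z,LR}, for which logarithmic growth conditions were studied in \cite{Z,CKL}. What has to be proved here is that the construction extends up to the singularity, that it has an $L^2$ trace there, and that this trace determines the solution. The last step uses exponential weights placed in spectral gaps, in the spirit of Agmon and Nirenberg \cite{AN}.\\

Section \ref{s2} contains the Sturm--Liouville estimates and the spectral analysis. Section \ref{s3} describes the state space and solves two auxiliary Cauchy problems. Section \ref{s4} treats the boundary trace and uniqueness, and ends with the proofs of the main results. The facts on exponential families are in the appendix.

\section{Singular Sturm--Liouville framework}\label{s2}

We write $a\lesssim b$ for $a\le Cb$, with $C$ independent of the space and frequency variables, and $a\asymp b$ if $a\lesssim b\lesssim a$. Also, $a\wedge b=\min(a,b)$.

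\subsection{Functional setting}

For a function $h$ put $|h|_x=(|h(x)|^2+x^2|h'(x)|^2)^{1/2}$, so that $N(x)=|\phi|_x$. The Cauchy--Schwarz inequality and a rescaled Sobolev inequality give
\begin{equation}\label{basic}
|[h,k](x)|\le\frac{|h|_x|k|_x}{x},\qquad
|h|_x^2\lesssim\frac1x\int_{x/2}^x\bigl(|h|^2+x^4|h''|^2\bigr).
\end{equation}
If $h''=Vh$, the vector $Y=(h,xh')^\top$ solves
\begin{equation}\label{system}
xY'=\mathsf BY,\qquad \mathsf B=\begin{pmatrix}0&1\\x^2V&1\end{pmatrix}.
\end{equation}
Under (H1) the matrix $\mathsf B$ is bounded, so $x|N'|\lesssim N$. Hence
\begin{equation}\label{doubling}
N(x/2)\asymp N(x),\qquad N(x)\gtrsim x^{m_0}\quad\text{for some }m_0>0.
\end{equation}
Under (H2), both $N$ and $Q$ are almost increasing, and therefore bounded.

Recall that $wv_{tt}-(pv_y)_y+qv=0$ takes the form in \eqref{problem} under the Liouville transformation
\[
x=\int_0^y\sqrt{w/p},\qquad u=mv,\qquad m=(pw)^{1/4},\qquad V=\frac qw+\frac{m_{xx}}m .
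\]
This transformation is unitary from $L^2(w\,dy)$ to $L^2(dx)$ and preserves Lagrange brackets. Formula \eqref{liou} is the case $p=y^{\alpha+\beta}$, $w=y^\beta$.

\begin{proposition}\label{examples}
Hypotheses {\rm(H1)} and {\rm(H2)} hold in the following cases.
\begin{itemize}
\item[\rm(i)] $V=(\nu^2-\frac14)x^{-2}$, with $\phi=x^{1/2+\nu}$ if $\nu\ge0$ and any nonzero real solution $\phi$ if $\nu^2<0$. Every $\delta\in[0,1/2)$ is allowed.
\item[\rm(ii)] $-\frac14x^{-2}\le V\le C_0x^{-2}$, with $\phi$ the principal solution at $0$. Every $\delta\in[0,1/2)$ is allowed.
\item[\rm(iii)] The equation $v_{tt}-(av_y)_y=0$, where $0<a\in C^2((0,1])$, $0\le ya'\le\alpha a$ with $\alpha<2$, and $y^2|a''|\lesssim a$. Here $\delta=0$ and $L=\int_0^1a^{-1/2}$. The control is $-(av_y)(0,t)$ or, if $1/a\in L^1$, $v(0,t)$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) For $\nu\ge0$ we have $N\asymp x^{1/2+\nu}$. For $\nu^2<0$ we have $\phi=c\sqrt x\cos(|\nu|\log x+c')$, and $N\asymp\sqrt x$.

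For the other cases, note that \eqref{basic} gives $N\asymp\phi$ whenever (H1) holds and $\phi$ is positive and nondecreasing.

(ii) With $\phi=\sqrt x\,h$ the equation reads $(xh')'=x(V+\frac14x^{-2})h$. The solution with $h(\eps)=0$, $h'(\eps)>0$ and $|h|_L=1$ increases on $[\eps,L]$. Along a sequence $\eps\to0$ these solutions converge to a nontrivial, nonnegative, nondecreasing solution. It is positive, since a zero would be a double zero. Thus $\phi/\sqrt x$ is positive and nondecreasing. This gives (H2) and $\int_0\phi^{-2}=\infty$, so $\phi$ is principal.

(iii) For $s\le y$ we have $(s/y)^\alpha a(y)\le a(s)\le a(y)$, so $x\asymp y/\sqrt{a(y)}$. Hence $V=a''/4-a'^2/(16a)=O(x^{-2})$. The two controls correspond to $\phi=a^{1/4}$ and $\phi=a^{1/4}\int_0^y1/a$, which are positive and nondecreasing.
\end{proof}

In the rest of the paper we assume (H1) and (H2).

\subsection{Self-adjoint realizations}

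We first estimate the solutions of
\begin{equation}\label{ode}
-h''+Vh=z^2h,\qquad z\in\C.
\end{equation}
Let $K_z(\cdot,s)$ be the solution with value $0$ and derivative $1$ at $s$, and set
\[
M(x):=\frac{x^{2\delta}}{N(x)}=\frac{x^\delta}{Q(x)} .
\]

\begin{lemma}\label{inner}
{\rm(i)} Every solution of \eqref{ode} satisfies
\[
|h|_s\lesssim e^{C|z|^2x^2}\frac{M(s)}{M(x)}\,|h|_x,\qquad 0<s\le x\le L .
\]
{\rm(ii)} There is a solution $\psi(\cdot,z)$ of \eqref{ode}, entire in $z^2$ and real for real $z^2$, such that
\begin{equation}\label{psi}
|\psi(\cdot,z)-\phi|_x\le\bigl(e^{C|z|^2x^2}-1\bigr)N(x).
\end{equation}
For each fixed $A>0$ we have $|\psi(\cdot,z)|_x\asymp N(x)$ when $|z|x\le A$.
\end{lemma}

\begin{proof}
(i) First let $z=0$ and $|h|_s=1$. Let $P=(\phi,x\phi')^\top$, let $\mathsf J$ be the rotation by $\pi/2$, and write $Y=aP+b\mathsf JP$. Then $b=x[\phi,h]/N^2$. Both $Y$ and $P$ solve \eqref{system}. Taking the scalar product of the equation for $Y$ with $P$ gives
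\[
xa'N^2=b\,P\cdot(\mathsf{BJ}-\mathsf{JB})P,\qquad\text{so}\qquad |a'|\lesssim|[\phi,h]|\,N^{-2}.
\]
The bracket is constant, with $|[\phi,h]|\le N(s)/s$, and $|a(s)|\le1/N(s)$. By (H2), $N(\xi)^{-2}\lesssim N(s)^{-2}(s/\xi)^{2\delta}$ for $\xi\ge s$. Since $2\delta<1$, we get $|a(x)|+|b(x)|\lesssim(x/s)^{1-2\delta}/N(s)$. Thus, for $z=0$,
\begin{equation}\label{forward}
|h|_x\lesssim\frac{xM(s)}{sM(x)}\,|h|_s .
\end{equation}

For general $z$, the equation is $Y'=x^{-1}\mathsf BY-z^2x(0,h)^\top$. By variation of constants and \eqref{forward}, the function $e(x)=M(x)|h|_x/x$ satisfies
\[
e(x)\le Ce(s)+C|z|^2\int_s^x\xi\, e(\xi)\,d\xi .
\]
Hence \eqref{forward} holds with an extra factor $e^{C|z|^2x^2}$. The matrix $\mathsf T$ mapping $Y(s)$ to $Y(x)$ has determinant $x/s$, and $\|\mathsf T^{-1}\|=\|\mathsf T\|/|\det\mathsf T|$ for $2\times2$ matrices. This proves (i).

(ii) By \eqref{forward}, $|K_0(\cdot,s)|_x\lesssim xN(x)/N(s)$ for $s\le x$. We solve
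\[
\psi(x,z)=\phi(x)-z^2\int_0^xK_0(x,s)\psi(s,z)\,ds
\]
by iteration. By induction, the $n$th term of the series has $|\cdot|_x$ at most $N(x)(C|z|^2x^2)^n/n!$. This gives \eqref{psi}. In particular $|\psi|_x\ge N(x)/2$ when $|z|x\le c$, for a small $c>0$. For $c\le|z|x\le A$, the lower bound follows from (i) with $s=c/|z|$ and from \eqref{doubling}.
\end{proof}

\begin{lemma}\label{outer}
Let $z=\tau\in\R$ and $r=r(\tau):=\min(L,1/|\tau|)$. For every solution of \eqref{ode}, the values of $|h|^2+r^2|h'|^2$ at any two points of $[r,L]$ are comparable, uniformly in $\tau$. Moreover, for $0<x\le s\le L$,
\begin{gather}
|\psi(x,\tau)|\lesssim N(x\wedge r),\label{psib}\\
|K_\tau(x,s)|+(x\wedge r)|\partial_xK_\tau(x,s)|\lesssim r^{1-2\delta}(x\wedge r)^{2\delta}\,\frac{N(s\wedge r)}{N(x\wedge r)} .\label{Kb}
\end{gather}
\end{lemma}

\begin{proof}
If $r<L$, the derivative of $|h|^2+r^2|h'|^2$ is $2r^2V\operatorname{Re}(h\bar h')$. Since $\int_r^Lr|V|\le C_0$, the first assertion follows from Gronwall's inequality. With Lemma \ref{inner}(ii) it gives \eqref{psib}. With Lemma \ref{inner}(i) it bounds the left side of \eqref{Kb} by $C(s\wedge r)M(x\wedge r)/M(s\wedge r)$, which gives \eqref{Kb}.
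\end{proof}

Let $D_{\max}$ be the maximal domain of $-\partial_x^2+V$ in $L^2(0,L)$. It contains $\phi$, which is bounded. We define
\[
D(\A)=\{h\in D_{\max}:\ [h,\phi](0)=0,\ h(L)=0\},\qquad \A h=-h''+Vh .
\]
If $0$ is limit-circle, the first condition is a separated self-adjoint boundary condition. If $0$ is limit-point, it holds automatically. In both cases $\A$ is self-adjoint \cite[Section 9.2]{teschl}.

By \eqref{basic} and \eqref{psi}, $\psi(\cdot,z)\in D_{\max}$ and $[\psi,\phi](0)=0$. For nonreal $z^2$, the symmetric kernel of $(\A-z^2)^{-1}$ is therefore
\[
-\frac{\psi(x,z)K_z(s,L)}{\psi(L,z)},\qquad x\le s .
\]
It is meromorphic in $z^2$. By Stone's formula, applied to compactly supported functions, the spectrum consists of the zeros $\lambda_k$ of the entire function $\lambda\mapsto\psi(L,\sqrt\lambda)$. They are simple eigenvalues, and
\[
\Phi_k=d_k\,\psi(\cdot,\sqrt{\lambda_k}),\qquad d_k:=\|\psi(\cdot,\sqrt{\lambda_k})\|_{L^2}^{-1},
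\]
is an orthonormal basis.

\subsection{Spectral decomposition}

We list the positive eigenvalues as $\gamma_j^2$, with $0<\gamma_1<\gamma_2<\cdots$. We list the negative ones as $-\kappa_j^2$, with $0<\kappa_1<\kappa_2<\cdots$. The second list may be empty, finite or infinite. Put $N_k=N(1/\omega_k)$.

\begin{proposition}\label{spectrum}
{\rm(i)} $\gamma_{j+1}-\gamma_j\to\pi/L$. For $\lambda_k\ge0$,
\[
N_kd_k\asymp1,\qquad |\Phi_k(x)|\lesssim(\omega_kx)^\delta .
\]
{\rm(ii)} There is $q>1$ such that $\kappa_{j+1}\ge q\kappa_j$ for all $j$. For $\lambda_k<0$,
\[
N_kd_k\asymp\omega_k^{1/2},\qquad|\Phi_k(x)|\lesssim\omega_k^{1/2}(\omega_kx)^\delta .
\]
\end{proposition}

\begin{proof}
Each $\Phi_k$ is $O(N(x))=O(x^\delta)$, so we may disregard finitely many eigenvalues.

(i) For large real $\gamma$ write $\psi(x,\gamma)=R\sin\Theta$ and $\psi'(x,\gamma)=\gamma R\cos\Theta$, with $R>0$. Then
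\[
\Theta'=\gamma-\gamma^{-1}V\sin^2\Theta,\qquad(\log R)'=\gamma^{-1}V\sin\Theta\cos\Theta .
\]
By Lemmas \ref{inner} and \ref{outer}, $R(L)\asymp N(1/\gamma)$ and $|\psi|\lesssim R(L)$ on $(0,L]$. Thus $\int_0^\eps\psi^2\le C\eps R(L)^2$. On $[\eps,L]$ we have $R=R(L)(1+o(1))$ and $\Theta=\Theta(L)+\gamma(x-L)+o(1)$, uniformly as $\gamma\to\infty$. Letting $\gamma\to\infty$ and then $\eps\to0$, we find
\begin{equation}\label{norm}
\int_0^L\psi(x,\gamma)^2dx=\Bigl(\frac L2+o(1)\Bigr)R(L)^2 .
\end{equation}
This gives $N_kd_k\asymp1$. The bound on $\Phi_k$ follows from \eqref{psib} and (H2).

Next, $[\partial_\gamma\psi,\psi]'=2\gamma\psi^2$. This bracket vanishes at $0$, because $|\partial_\gamma\psi|_x=O(x^2N(x))$ by \eqref{psi} and Cauchy's estimate. Since $\Theta=\arg(\psi'+i\gamma\psi)$, \eqref{norm} yields
\[
\partial_\gamma\Theta(L)=\frac{\psi(L)\psi'(L)+2\gamma^2\int_0^L\psi^2}{\gamma^2R(L)^2}\longrightarrow L .
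\]
The $\gamma_j$ are the points where $\Theta(L)\in\pi\mathbb Z$, so their gaps tend to $\pi/L$.

(ii) Let $-\kappa^2$ be an eigenvalue, with $\kappa$ large. Fix $A_0\ge1$ with $A_0^2\ge 4C_0/3$, so that $V+\kappa^2\ge\kappa^2/4$ on $[A_0/\kappa,L]$. On this interval we apply the maximum principle, using $\psi(L,i\kappa)=0$. On $(0,A_0/\kappa]$ we apply Lemma \ref{inner}(ii). Together they give
\begin{equation}\label{decay}
|\psi(x,i\kappa)|\lesssim N(x\wedge\kappa^{-1})\,e^{-\kappa x/2}.
\end{equation}
On the other hand, $|\psi|_{1/\kappa}\asymp N(1/\kappa)$. By \eqref{decay} and by \eqref{basic} at $x=1/\kappa$,
\[
\|\psi(\cdot,i\kappa)\|_{L^2}^2\asymp N(1/\kappa)^2/\kappa .
\]
This proves both estimates in (ii).

Let $-\kappa'^2$ be another eigenvalue, with $\kappa<\kappa'\le2\kappa$. Fix $A\ge1$ and suppose $\kappa\ge A/L$. By \eqref{psi} and Cauchy's estimate on $|z|\le3\kappa$,
\[
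|\psi(x,i\kappa)-\psi(x,i\kappa')|\le C_A(\kappa'/\kappa-1)N(1/\kappa),\qquad x\le A/\kappa .
\]
For $x\ge A/\kappa$ we use \eqref{decay}. The two eigenfunctions are orthogonal, so
\[
c\le\frac{\kappa}{N(1/\kappa)^2}\,\|\psi(\cdot,i\kappa)-\psi(\cdot,i\kappa')\|_{L^2}^2\le C_A'(\kappa'/\kappa-1)^2+Ce^{-A},
\]
with $c,C>0$ independent of $A$. Choosing $A$ large bounds $\kappa'/\kappa-1$ from below.
\end{proof}

\section{Fractional spaces and wave dynamics}\label{s3}

\subsection{Fractional spaces and weak solutions}

Let $F=0$ and let $u$ be a regular solution of \eqref{problem} with $|u(\cdot,t)|_x\lesssim1/N(x)$. By \eqref{psi}, $[u,\Phi_k](0)=d_k[u,\phi](0)$. Green's formula then shows that $u_k(t)=\int_0^Lu\,\Phi_k\,dx$ satisfies
\begin{equation}\label{modes}
u_k''+\lambda_ku_k=d_kf .
\end{equation}
This leads to the usual definition by transposition.

\begin{definition}\label{weak}
Let $F=0$. A weak solution of \eqref{problem} is a function $U=(\sum u_k\Phi_k,\sum u_k'\Phi_k)\in C([0,T];X)$ such that $U(0)=U_0$ and each $u_k\in H^2(0,T)$ satisfies \eqref{modes}.
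\end{definition}

There is at most one weak solution, since \eqref{modes} determines each coefficient.

\begin{remark}\label{compare}\rm
For \eqref{model} with $\Delta\ge0$, the operator $\A$ is unitarily equivalent to the positive operator of \cite{LG}. The $d_k$ are the observation coefficients of that paper, up to a constant factor. Since $N\asymp x^{\nu+1/2}$,
\[
X=\mathcal H^{1/2-\nu}\times\mathcal H^{-1/2-\nu},\qquad\text{where}\quad\Bigl\|\sum a_k\Phi_k\Bigr\|_{\mathcal H^s}^2=\sum\lambda_k^s|a_k|^2 .
\]
For the classical string this is $L^2\times H^{-1}$. In \cite{LG} the state lies in $\mathcal H^{\nu+1/2}\times\mathcal H^{\nu-1/2}$, because that space serves as the pivot for duality. The coefficients $(a_k,b_k)$ of the weak solutions defined there satisfy
\[
a_k'=b_k+c\,\lambda_k^{-\nu-1/2}d_kf,\qquad b_k'=-\lambda_ka_k ,
\]
with a constant $c\neq0$. The isomorphism $(u,u_t)\mapsto c\,(\A^{-\nu-1/2}u_t,-\A^{1/2-\nu}u)$ between the two spaces turns \eqref{modes} into this system. Hence Theorem \ref{main1} contains \cite[Theorem 1]{LG}.
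\end{remark}

\subsection{The Cauchy problem in the characteristic triangle}

From now on $F$ satisfies (H3), and we extend it by zero for $t\notin(0,T)$. Increasing $\theta$ if necessary, we assume $2\delta<\theta<1+2\delta$. Then
\[
\ell(x):=x^{2\delta-\theta}
\]
is integrable on $(0,L)$ and $\ell\gtrsim1$. The function $H(x,t,a)=V(x)a+F(x,t,a)$ satisfies
\begin{equation}\label{H}
|H(x,t,a)|\le C_*\bigl(x^{-2}+\log^2(2+|a|)\bigr)|a| .
\end{equation}

Away from $x=0$, a solution means a continuous solution of locally finite energy. There $H$ is Lipschitz in $a$ on bounded sets. Hence d'Alembert's formula and uniqueness in domains of determinacy are available, with either $t$ or $x$ as the evolution variable.

The initial data determine the solution in the triangle $\{|t|<x\le L\}$, with no condition at $x=0$. The next result controls its trace on $x=L$ up to the times $\pm L$, at which the characteristics from the singular point arrive.

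\begin{proposition}\label{triangle}
Let $(u_0,u_1)\in\mathcal E$. The equation $u_{tt}-u_{xx}+H(x,t,u)=0$ has a solution on $\{|t|<x\le L\}$ with these Cauchy data and $u(L,t)=0$. It satisfies $u_x(L,\cdot)\in L^2(-L,L)$.
\end{proposition}

\begin{proof}
By time reversal it suffices to treat $t\ge0$. Put $\xi=x+t$ and $\eta=x-t$, and extend the data oddly about $x=L$. After odd reflection, d'Alembert's formula reads
\begin{equation}\label{dal}
u(x,t)=u^0(x,t)-\frac12\iint_{\mathcal R}H(x',t',u)\,dx'dt',\qquad u^0=\frac{u_0(\xi)+u_0(\eta)}2+\frac12\int_\eta^\xi u_1 ,
\end{equation}
where
\[
\mathcal R=\{(x',t'):\ \xi'\le\xi,\ \ \eta\le\eta'\le\min(\xi',2L-\xi)\}.
\]
Define
\[
\rho(\xi)=\xi^{1/4}\int_0^\xi s^{-1/4}\bigl(1+|u_0'(s)|+|u_1(s)|\bigr)ds,\qquad0<\xi<2L .
\]
This function is bounded and increasing, and $|u^0|\le\rho(\xi)$. Since $\xi^{-1/4}\rho$ increases, $\int_0^\xi\rho(s)\,ds/s\le4\rho(\xi)$. By Hardy's inequality, $\rho(\xi)/\xi\in L^2(0,2L)$.

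We construct a majorant of the form
\[
B=wE,\qquad w=\rho(\xi)e^{-k\eta/\xi},\qquad E(t)=\exp(Ae^{kt}).
\]
Take $k=\max(1,16C_*)$, and then $A$ with $e^A\ge\max(2e^k,2+\sup\rho)$. Thus $\rho(\xi)\le B/2$ and $\log(2+B)\le2\log E$.

On $\mathcal R$, the functions $w$ and $E$ do not exceed their values at $(x,t)$, and $x'\ge\xi'/2$. Integrating first in $\eta'$, we get
\[
\iint_{\mathcal R}\frac{w}{x'^2}\,dx'dt'\le\frac2k\int_0^\xi\frac{\rho(\xi')}{\xi'}e^{-k\eta/\xi'}d\xi'\le\frac8k\,w(x,t).
\]
Also $E''\ge k^2E\log^2E$, and the section of $\mathcal R$ at time $t'$ has length at most $2(t-t')$. Therefore
\[
\iint_{\mathcal R}B\log^2(2+B)\,dx'dt'\le8w(x,t)\int_0^t(t-t')E\log^2E\,dt'\le\frac8{k^2}B(x,t).
\]
By \eqref{H}, if $|u|\le B$, the right side of \eqref{dal} has modulus at most $(\frac12+\frac{4C_*}k+\frac{4C_*}{k^2})B\le B$. So all Picard iterates are bounded by $B$. On each region $\eta\ge\eps$ the equation is then a Volterra equation with Lipschitz nonlinearity, and the iterates converge uniformly. The limit is a solution with $|u|\lesssim\rho(\xi)$.

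Finally, integrate $(\partial_t+\partial_x)(u_t-u_x)=-H$ along the characteristic $\eta=L-t$. For almost every $t\in(0,L)$ this gives
\[
|u_x(L,t)|\le|u_0'(\eta)|+|u_1(\eta)|+C\int_\eta^{2L}\frac{\rho(\xi)}{\xi}\,\frac{d\xi}\xi .
\]
The right side lies in $L^2(0,L)$ by the dual Hardy inequality.
\end{proof}

\subsection{The sidewise Cauchy problem}

\begin{proposition}\label{side}
Let $g\in L^2(\R)$ have compact support. The problem
\[
u_{xx}-u_{tt}=H(x,t,u),\qquad u(L,\cdot)=0,\quad u_x(L,\cdot)=g
\]
has a unique solution on $(0,L]\times\R$. It vanishes for large $|t|$, and $|u(x,t)|\lesssim x^{-m}$ for some $m>0$.
\end{proposition}

\begin{proof}
The integral equation is
\[
u(x,t)=-\frac12\int_{t-(L-x)}^{t+(L-x)}g+\frac12\int_x^L\int_{t-(s-x)}^{t+(s-x)}H(s,t',u)\,dt'ds .
\]
Choose $k>0$ with $k^2\ge4C_*$ and $A\ge1$ with $e^A\ge\|g\|_{L^1}$. Set
\[
B=e^\Lambda,\qquad\Lambda(x)=e^{k(L-x)}\bigl(A+k\log(L/x)\bigr).
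\]
Then $\Lambda''\ge0$, $-\Lambda'\ge k\Lambda+k/x$ and $\log(2+B)\le2\Lambda$. Hence
\[
B''\ge k^2(\Lambda^2+x^{-2})B\ge C_*\bigl(x^{-2}+\log^2(2+B)\bigr)B .
\]
If $|u|\le B$, the right side of the integral equation has modulus at most $e^A+\int_x^L(s-x)B''ds\le B(x)$. As before, the Picard iterates converge uniformly on $x\ge\eps$. Moreover $B\lesssim x^{-m}$ with $m=ke^{kL}$. Since $H(x,t,0)=0$, all iterates vanish when $\operatorname{dist}(t,\operatorname{supp}g)>L$.
\end{proof}

Each of $u_x\pm u_t$ is a translate of $g$ plus an integral of the locally bounded function $H(x,t,u)$ along a characteristic. Consequently
\begin{equation}\label{reg}
\begin{gathered}
u\in C([0,T];H^1(\eps,L))\cap C^1([0,T];L^2(\eps,L))\quad\text{for all }\eps\in(0,L),\\
u,\ u_t,\ u_x\in C((0,L];L^2(0,T)).
\end{gathered}
\end{equation}
The same holds on every bounded time interval.

\section{Exact controllability}\label{s4}

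For functions with compact support in time we write $\hat u(x,z)=\int e^{izt}u(x,t)\,dt$, and $\|u(x)\|$ denotes the norm of $u(x,\cdot)$ in $L^2(\R)$. If $u_{xx}-u_{tt}-Vu=S$, $u(L,\cdot)=0$ and $u_x(L,\cdot)=g$, then $\hat u''=(V-z^2)\hat u+\hat S$, and so
\begin{equation}\label{voc}
\hat u(x,z)=K_z(x,L)\hat g(z)-\int_x^LK_z(x,s)\hat S(s,z)\,ds .
\end{equation}

\subsection{The boundary trace}

\begin{proposition}\label{trace}
The solution in Proposition \ref{side} satisfies
\[
\sup_{0<x\le L}N(x)\bigl(x^{-2\delta}\|u(x)\|+\|u_t(x)\|\bigr)<\infty ,
\]
and $[u,\phi](x,\cdot)$ converges in $L^2(\R)$ as $x\to0$.
\end{proposition}

\begin{proof}
Let $e(x)$ be the quantity under the supremum, and let $S=F(x,t,u)$. Since $|u|\lesssim x^{-m}$ and $\theta>0$, (H3) gives $|S|\lesssim x^{-\theta}|u|$. Thus $N(s)\|S(s)\|\lesssim\ell(s)e(s)$. By \eqref{Kb} and (H2),
\[
(x^{-2\delta}+|\tau|)\,|K_\tau(x,s)|\lesssim N(s)/N(x),\qquad x\le s,\quad\tau\in\R .
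\]
Formula \eqref{voc}, Plancherel's theorem and Minkowski's inequality give $e(x)\lesssim\|g\|+\int_x^L\ell e$. By Gronwall's inequality $e$ is bounded. In particular,
\begin{equation}\label{NS}
\int_0^LN(s)\|S(s)\|\,ds<\infty .
\end{equation}

We claim that, for $x\le s$ and real $\tau$,
\begin{equation}\label{br}
\bigl|[K_\tau(\cdot,s),\phi](x)\bigr|\lesssim N(s),\qquad\lim_{x\to0}[K_\tau(\cdot,s),\phi](x)=-\psi(s,\tau).
\end{equation}
If $x\ge r$, then $|K_\tau|\lesssim r$ and $|\partial_xK_\tau|\lesssim1$. The bracket is then $O(N(x))$, and $N(x)\lesssim N(s)$. If $x\le r$, write
\[
[K_\tau,\phi]=[K_\tau,\psi]-[K_\tau,\psi-\phi].
\]
The first term is the constant $-\psi(s,\tau)$, which is $O(N(s))$ by \eqref{psib}. For the second, we have $|K_\tau(\cdot,s)|_x\lesssim rN(s)/N(x)$ and $|\psi-\phi|_x\lesssim(x/r)^2N(x)$. By \eqref{basic} it is $O(N(s)x/r)$. This proves \eqref{br}.

By \eqref{voc}, \eqref{NS}, \eqref{br} and dominated convergence, $[\hat u,\phi](x,\cdot)$ converges in $L^2(\R)$ to
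\[
-\psi(L,\tau)\hat g(\tau)+\int_0^L\psi(s,\tau)\hat S(s,\tau)\,ds .\qedhere
\]
\end{proof}

\subsection{Definition and uniqueness of strong solutions}

\begin{definition}\label{strong}
A strong solution of \eqref{problem} is a function $u$ with the regularity \eqref{reg} that satisfies the equation in distributions, the initial condition, $u(L,t)=0$, and
\begin{gather*}
\sup_{0<x\le L}N(x)\bigl(x^{-2\delta}\|u(x,\cdot)\|_{L^2(0,T)}+\|u_t(x,\cdot)\|_{L^2(0,T)}\bigr)<\infty,\\
[u,\phi](x,\cdot)\to f\quad\text{in }L^2(0,T)\quad\text{as }x\to0 .
\end{gather*}
\end{definition}

\begin{remark}\rm
Suppose that $\phi>0$ on $(0,L]$ and $\int_0\phi^{-2}=\infty$. Since $(u/\phi)_x=-[u,\phi]/\phi^2$, a strong solution satisfies
\[
\frac{u(x,\cdot)}{\phi(x)\int_x^L\phi^{-2}}\longrightarrow f\quad\text{in }L^2(0,T).
\]
For \eqref{model} with $\Delta\ge0$ this is, up to a constant factor, the weighted or logarithmic boundary condition of \cite{LG}.
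\end{remark}

\begin{proposition}\label{unique}
For given $U_0$ and $f$ there is at most one strong solution.
\end{proposition}

\begin{proof}
By the Sobolev inequality in $t$ and \eqref{doubling}, strong solutions are $O(x^{-m_0})$. Let $v$ be the difference of two of them, extended by zero for $t<0$. Then
\[
v_{xx}-v_{tt}-Vv=Wv,\qquad|W|\lesssim x^{-\theta}.
\]
For $T'\le T$ put
\[
n_{T'}(x)=x^{-\delta}\|v(x,\cdot)\|_{L^2(0,T')}+x^\delta\|v_t(x,\cdot)\|_{L^2(0,T')} .
\]
By definition, $n_T\lesssim1/Q$. This bound allows $v$ to lie outside $L^2$ near $x=0$, so we improve it before using the spectral decomposition.

Given $0<T_1<T_2\le T$, take a smooth $\chi$ equal to $1$ on $(-\infty,T_1]$ and to $0$ near $[T_2,\infty)$. The function $w=\chi v$ satisfies $w_{xx}-w_{tt}-Vw=S$, where
\begin{equation}\label{S}
S=Ww-2\chi'v_t-\chi''v,\qquad s^\delta\|S(s)\|\lesssim\ell(s)\,n_{T_2}(s).
\end{equation}
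Let $g=w_x(L,\cdot)\in L^2(\R)$.

For fixed $z\in\C$ we have $\hat w=O(1/N)$ and $\hat S=O(\ell/N)$. The equation for $\hat w$ and \eqref{basic} then give $|\hat w|_x=O(1/N(x))$. Since $[\hat w,\phi](0)=0$, \eqref{psi} implies
\begin{equation}\label{bc}
[\hat w(\cdot,z),\psi(\cdot,z')](0)=0\qquad\text{for all }z,z'\in\C .
\end{equation}

\emph{Step 1: a pointwise estimate.} For real $\tau$ define
\[
J(x)=|\hat g(\tau)|+\int_0^L\min\Bigl(1,\frac{Q(s)}{Q(x)}\Bigr)s^\delta|\hat S(s,\tau)|\,ds .
\]
By (H2), the minimum is comparable to $1$ for $s\ge x$ and to $Q(s)/Q(x)$ for $s\le x$. Also, $J(x')\lesssim J(x)$ for $x'\ge x$. We claim that, uniformly in $\tau$,
\begin{equation}\label{claim}
(x^{-\delta}+x^\delta|\tau|)\,|\hat w(x,\tau)|\lesssim J(x).
\end{equation}
For $x\ge r$, \eqref{voc} and \eqref{Kb} give
\begin{equation}\label{far}
|\hat w(x)|+r|\hat w'(x)|\lesssim rx^{-\delta}J(x),
\end{equation}
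which implies \eqref{claim}.

For $x<r$, write $\psi=\psi(\cdot,\tau)$. Let $\tilde\psi$ be the solution of \eqref{ode} such that $[\psi,\tilde\psi]=1$ and $(\tilde\psi,r\tilde\psi')$ is orthogonal to $(\psi,r\psi')$ at $r$. Then $|\tilde\psi|_r=r/|\psi|_r\asymp r/N(r)$. By Lemma \ref{inner}, for $s\le r$,
\[
|\psi(s)|\lesssim s^\delta Q(s),\qquad|\tilde\psi(s)|\lesssim r^{1-2\delta}s^\delta/Q(s).
\]
By \eqref{basic} and \eqref{far}, $|[\hat w,\tilde\psi](r)|\lesssim r^{1-2\delta}J(r)/Q(r)$. Variation of constants and \eqref{bc} give
\[
\hat w(x)=\psi(x)\Bigl([\hat w,\tilde\psi](r)+\int_x^r\tilde\psi\hat S\Bigr)+\tilde\psi(x)\int_0^x\psi\hat S .
\]
Inserting the preceding bounds, we obtain $|\hat w(x)|\lesssim r^{1-2\delta}x^\delta J(x)$. Since $x<r\le L$ and $r|\tau|\le1$, this proves \eqref{claim}.

\emph{Step 2: $n_{T'}$ is bounded for every $T'<T$.} Take $L^2$ norms in $\tau$ in \eqref{claim}. Use \eqref{S} and the inequality $\min(1,a)\le a^p$ for $0\le p\le1$. This gives
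\[
n_{T_1}(x)\lesssim1+Q(x)^{-p}\int_0^LQ^p\,\ell\,n_{T_2}\,ds .
\]
By \eqref{doubling} there is an integer $m\ge1$ with $\ell\,Q^{-1/m}\in L^1(0,L)$. Since $Q$ is bounded, $n_{T_2}\lesssim Q^{-p-1/m}$ implies $n_{T_1}\lesssim Q^{-p}$. Starting from $n_T\lesssim Q^{-1}$, we apply this $m$ times along times decreasing from $T$ to $T'$. The result is $n_{T'}\lesssim1$.

\emph{Step 3: $v=0$.} Now take $T_2<T$. By Step 2, $\hat w(\cdot,z)\in L^2(0,L)$. Green's formula and \eqref{bc} give
\[
(\lambda_k-z^2)\int_0^L\hat w\,\Phi_k=-\int_0^L\hat S\,\Phi_k .
\]
Let $z=\tau+i\sigma$, with $\sigma\ge1$ such that $|\sigma-\kappa_j|\ge c(\sigma+\kappa_j)$ for all $j$. By Proposition \ref{spectrum}(ii), there are arbitrarily large such $\sigma$ with a fixed $c>0$. Expanding $\hat w$ in eigenfunctions and using the bounds on $\Phi_k$, we get
\[
x^{-\delta}|\hat w(x,z)|\lesssim\Gamma(z)\int_0^Ls^\delta|\hat S(s,z)|\,ds,\qquad
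\Gamma(z)=\frac1{|z|^2}+\sum_j\frac{\gamma_j^{2\delta}}{|\gamma_j^2-z^2|}+\sum_j\frac{\kappa_j^{1+2\delta}}{|\kappa_j^2+z^2|} .
\]
The larger of $|\gamma_j\pm z|$ is at least $\gamma_j$. So the $j$th term of the first sum is at most $((\gamma_j-|\tau|)^2+\sigma^2)^{\delta-1}$. The $j$th term of the second sum is $O(\kappa_j^{1+2\delta}(\sigma+\kappa_j)^{-2})$. The $\gamma_j$ are separated, the $\kappa_j$ are lacunary, and $2\delta<1$. Hence $\Gamma(z)\lesssim\sigma^{2\delta-1}$, uniformly in $\tau$.

Put $Z_\sigma=\sup_xx^{-\delta}\|e^{-\sigma t}w(x)\|$, which is finite. The derivatives of $\chi$ are supported in $t\ge T_1$, and $n_{T_2}$ is bounded. Therefore
\[
s^\delta\|e^{-\sigma t}S(s)\|\lesssim\ell(s)\bigl(Z_\sigma+e^{-\sigma T_1}\bigr).
\]
By Plancherel's theorem, $Z_\sigma\le C\sigma^{2\delta-1}(Z_\sigma+e^{-\sigma T_1})$, with $C$ independent of $\sigma$. Thus $Z_\sigma\le e^{-\sigma T_1}$ along a sequence $\sigma\to\infty$. This forces $v=0$ for $t<T_1$, and $T_1<T$ is arbitrary.
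\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{main1}]
(a) For $\lambda_k\ne0$ and each of the two roots of $\zeta^2=-\lambda_k$, put $p_\zeta=N_k(u_k'+\zeta u_k)$. Apart from a possible zero mode, $\|U\|_X^2\asymp\sum_\zeta|p_\zeta|^2$. Equation \eqref{modes} becomes
\[
p_\zeta'=\zeta p_\zeta+N_kd_kf .
\]
Let $p_\zeta^0$ and $p_\zeta^T$ be the values prescribed by $U_0$ and $U_T$. We solve the unstable modes backward and the others forward:
\begin{equation}\label{fb}
\begin{aligned}
p_\zeta(t)&=e^{\zeta t}p_\zeta^0+N_kd_k\int_0^te^{\zeta(t-s)}f(s)\,ds,&&\operatorname{Re}\zeta\le0,\\
p_\zeta(t)&=e^{-\zeta(T-t)}p_\zeta^T-N_kd_k\int_t^Te^{-\zeta(s-t)}f(s)\,ds,&&\zeta>0 .
\end{aligned}
\end{equation}
The conditions at the opposite endpoints are
\[
\begin{aligned}
N_kd_k\int_0^Te^{\zeta(T-s)}f(s)\,ds&=p_\zeta^T-e^{\zeta T}p_\zeta^0,&&\operatorname{Re}\zeta\le0,\\
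N_kd_k\int_0^Te^{-\zeta s}f(s)\,ds&=e^{-\zeta T}p_\zeta^T-p_\zeta^0,&&\zeta>0 .
\end{aligned}
\]
A zero eigenvalue adds two conditions, which prescribe $\int_0^Tf$ and $\int_0^Tsf(s)\,ds$.

The right sides have $\ell^2$ norm at most $C(\|U_0\|_X+\|U_T\|_X)$. By Proposition \ref{spectrum}, the functions integrated against $f$ are the $e_{-\zeta}$ of Lemma \ref{riesz} on $(0,T)$, up to factors of modulus $\asymp1$. Together with $1$ and $s$ they form a Riesz sequence. So the moment problem has a solution $f$ with the stated bound.

Extend $f$ by zero. The integral terms in \eqref{fb} are, up to bounded factors, the integrals of $s\mapsto f(t\mp s)$ over $(0,T)$ against members of the same Riesz sequence. Translation is continuous in $L^2$. Hence $t\mapsto(p_\zeta(t))_\zeta$ is continuous in $\ell^2$ and satisfies the stated bound. This is the required weak solution.

(b) Suppose that every state is reachable from rest. Then $f\mapsto(\int_0^Tfe^{\pm i\gamma_jt}dt)_{j,\pm}$ maps $L^2(0,T)$ onto $\ell^2$, so its adjoint is bounded below. The frequencies $\pm\gamma_j$ have upper density $L/\pi$, and Theorem \ref{beurling} gives $T\ge2L$.

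(c) In this case only finitely many eigenvalues are nonpositive. We solve all modes forward, and obtain continuity in $X$ as in (a), using the upper bound in Theorem \ref{beurling}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
(a) Apply Proposition \ref{triangle} to $U_0$ at time $0$ and to $U_T$ at time $T$. We obtain solutions on the triangles $\{|t|<x\le L\}$ and $\{|t-T|<x\le L\}$. Their $x$-derivatives at $x=L$ are functions
\[
g_0\in L^2(-L,L),\qquad g_T\in L^2(T-L,T+L).
\]
The two intervals are disjoint because $T\ge2L$. Let $g$ equal $g_0$ on the first, $g_T$ on the second, and $0$ elsewhere. Let $u$ be given by Proposition \ref{side}.

The two triangles are the sidewise domains of determinacy of the two intervals. So $u$ agrees there with the two solutions above, and $U(0)=U_0$, $U(T)=U_T$. By \eqref{reg} and Proposition \ref{trace}, $u$ is a strong solution with control
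\[
f=\lim_{x\to0}[u,\phi](x,\cdot)\in L^2(0,T).
\]
It is unique by Proposition \ref{unique}.

(b) Since $T<2L$, we can choose $b$ with $\max(0,T-L)<b<\min(T,L)$. Let $u^*$ be the sidewise solution with $g=\mathbf 1_{(-b,b)}$. Choose $U_0\in\mathcal E$ equal to $(u^*,u_t^*)(\cdot,0)$ on $(L-b,L)$. By finite speed of propagation, every strong solution starting from $U_0$ has $u_x(L,t)=1$ for almost every $t\in(0,b)$. If $U(T)=0$, the same argument backward in time gives $u_x(L,t)=0$ for almost every $t\in(\max(0,T-L),T)$. The two intervals overlap, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By Proposition \ref{examples}(i), (H1) and (H2) hold for every $\delta\in[0,1/2)$. With $m=y^{(\alpha+2\beta)/4}$, the transformed nonlinearity is $F(x,t,a)=m\,G(y,t,a/m)$. We have $y^{\alpha-2+\eps}\lesssim x^{-\theta}$ for some $\theta\in(0,2)$. Since $m$ is a multiple of a power of $x$, also $\log^2(2+1/m)\lesssim x^{-\theta}$. Hence (H3) holds for $\delta$ close to $1/2$, and Theorems \ref{main1} and \ref{main2} apply with $2L=4/(2-\alpha)$.
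\end{proof}

\appendix
\section{Families of exponentials}

A family $(e_n)$ in a Hilbert space is a Riesz sequence if $\|\sum c_ne_n\|^2\asymp\sum|c_n|^2$ for all finite sums. We use two classical results. The first is Beurling's theorem \cite[Theorem 9.2]{KL}.

\begin{teoA}\label{beurling}
Let $(\tau_n)$ be a uniformly separated real sequence. Let $D^+=\lim_{R\to\infty}n^+(R)/R$, where $n^+(R)$ is the largest number of its terms in an interval of length $R$. On every bounded interval $I$,
\[
\int_I\Bigl|\sum c_ne^{i\tau_nt}\Bigr|^2dt\lesssim\sum|c_n|^2 .
\]
The reverse inequality holds if $|I|>2\pi D^+$ and fails if $|I|<2\pi D^+$.
\end{teoA}

The second is a special case of the $H^2$ interpolation theorem of Shapiro and Shields \cite{SS}, since lacunary sequences satisfy Carleson's condition.

\begin{teoA}\label{lacunary}
If $\kappa_j>0$ and $\kappa_{j+1}\ge q\kappa_j$ with $q>1$, then $(\kappa_j^{1/2}e^{-\kappa_jt})$ is a Riesz sequence in $L^2(0,\infty)$.
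\end{teoA}

\begin{lemma}\label{riesz}
Let $\gamma_j,\kappa_j$ be as in Proposition \ref{spectrum}, and let $I=(a,b)$ with $b-a>2L$. Define
\[
e_{\pm i\gamma_j}=e^{\pm i\gamma_jt},\qquad e_{-\kappa_j}=\kappa_j^{1/2}e^{-\kappa_j(t-a)},\qquad e_{\kappa_j}=\kappa_j^{1/2}e^{-\kappa_j(b-t)} .
\]
These functions, together with $1$ and $t$, form a Riesz sequence in $L^2(I)$.
\end{lemma}

\begin{proof}
Let $\mathcal S_I:\ell^2\to L^2(I)$ send a coefficient sequence to the corresponding sum. It is bounded by Theorems \ref{beurling} and \ref{lacunary}. We first show that
\begin{equation}\label{fred}
\|c\|_{\ell^2}\lesssim\|\mathcal S_Ic\|_{L^2(I)}+\|\mathcal Kc\|
\end{equation}
for some compact operator $\mathcal K$.

Choose $\eps>0$ such that $I'=(a+\eps,b-\eps)$ has length greater than $2L$. The norms of the $e_{\pm\kappa_j}$ in $L^2(I')$ are square summable. So these functions, together with $1$ and $t$, contribute a compact operator on $I'$. Theorem \ref{beurling} on $I'$ then bounds the coefficients of the $e_{\pm i\gamma_j}$ by the right side of \eqref{fred}.

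Let $t_0$ be the midpoint of $I$. The norms of the $e_{-\kappa_j}$ on $(t_0,\infty)$ and of the $e_{\kappa_j}$ on $(a,t_0)$ are square summable. Theorem \ref{lacunary} on $(a,\infty)$ and the bound just obtained now control the coefficients of the $e_{-\kappa_j}$ in the same way. The $e_{\kappa_j}$ are treated symmetrically, and the coefficients of $1$ and $t$ are absorbed into $\mathcal K$. This proves \eqref{fred}. Hence $\mathcal S_I$ has closed range and finite-dimensional kernel, and so does $\mathcal S_{I'}$.

It remains to prove that $\mathcal S_I$ is injective. Let $\mathcal S_Ic=0$. For $|h|<\eps$, translating the series by $h$ gives an element $c^h\in\ker\mathcal S_{I'}$. Its entry of index $\zeta$ is $b_\zeta c_\zeta e^{\zeta h}$, where the $b_\zeta$ are nonzero constants. Since this kernel has finite dimension, the functions $h\mapsto c_\zeta e^{\zeta h}$ span a finite-dimensional space. Distinct exponentials are linearly independent, so only finitely many $c_\zeta$ are nonzero. Then $\mathcal S_Ic=0$ is a finite linear relation between $1$, $t$ and distinct nonconstant exponentials, and $c=0$.
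\end{proof}

\begin{thebibliography}{99}
\bibitem{AN} S. Agmon and L. Nirenberg, Properties of solutions of ordinary differential equations in Banach space, \emph{Comm. Pure Appl. Math.} 16 (1963), 121--239.
\bibitem{ACL} F. Alabau-Boussouira, P. Cannarsa and G. Leugering, Control and stabilization of degenerate wave equations, \emph{SIAM J. Control Optim.} 55 (2017), 2052--2087.
\bibitem{CKL} P. Cannarsa, V. Komornik and P. Loreti, Well posedness and control of semilinear wave equations with iterated logarithms, \emph{ESAIM Control Optim. Calc. Var.} 4 (1999), 37--56.
\bibitem{ESV} A. Enciso, A. Shao and B. Vergara, Carleman estimates with sharp weights and boundary observability for wave operators with critically singular potentials, \emph{J. Eur. Math. Soc.} 23 (2021), 3459--3495.
\bibitem{FMS} G. Fragnelli, D. Mugnai and A. Sbai, Boundary controllability for degenerate/singular hyperbolic equations in nondivergence form with drift, arXiv:2402.18247.
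\bibitem{gueye} M. Gueye, Exact boundary controllability of 1-D parabolic and hyperbolic degenerate equations, \emph{SIAM J. Control Optim.} 52 (2014), 2037--2054.
\bibitem{JS} V. K. Jena and A. Shao, Observability for wave equations with critically singular potentials, arXiv:2608.28132.
\bibitem{KL} V. Komornik and P. Loreti, \emph{Fourier Series in Control Theory}, Springer, 2005.
\bibitem{KST} A. Kostenko, A. Sakhnovich and G. Teschl, Inverse eigenvalue problems for perturbed spherical Schr\"odinger operators, \emph{Inverse Problems} 26 (2010), 105013.
\bibitem{LR} T.-T. Li and B.-P. Rao, Exact boundary controllability for quasi-linear hyperbolic systems, \emph{SIAM J. Control Optim.} 41 (2003), 1748--1755.
\bibitem{LG} M. L\'opez-Garc\'ia, Exact boundary controllability of a singular/degenerate wave equation via singular Sturm--Liouville theory, arXiv preprint, August 2026.
\bibitem{SS} H. S. Shapiro and A. L. Shields, On some interpolation problems for analytic functions, \emph{Amer. J. Math.} 83 (1961), 513--532.
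\bibitem{teschl} G. Teschl, \emph{Mathematical Methods in Quantum Mechanics}, 2nd ed., American Mathematical Society, 2014.
\bibitem{VZ} J. Vancostenoble and E. Zuazua, Hardy inequalities, observability, and control for the wave and Schr\"odinger equations with singular potentials, \emph{SIAM J. Math. Anal.} 41 (2009), 1508--1532.
\bibitem{wei} L. Wei, Sharp observation time for wave equations with an inverse-square boundary potential, arXiv:2610.39475.
\bibitem{ZZ} X. Zhang and E. Zuazua, Polynomial decay and control of a 1-d hyperbolic--parabolic coupled system, \emph{J. Differential Equations} 204 (2004), 380--438.
\bibitem{Z} E. Zuazua, Exact controllability for semilinear wave equations in one space dimension, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 10 (1993), 109--129.
\end{thebibliography}

\end{document}
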